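# Stable Phase Retrieval from $(4+\varepsilon)M$ Time-Frequency Structured Measurements in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

Abstract—**Salanevich and Pfander used polarization to reconstruct every signal in $\mathbb C^M$ from $O(M\log M)$ time-frequency structured intensities. For fixed $\varepsilon>0$ and all large $M$, we lower this number to $(4+\varepsilon)M$, where the constant $4$ is optimal. The measurements are sampled masked Fourier intensities, and the $O(\log M)$ masks are time shifts of a bounded number of designed random windows. A randomized algorithm recovers every signal to any prescribed accuracy in nearly linear time, and it amplifies noise by a factor that depends only on $\varepsilon$. For a signal fixed before the samples are drawn, $(2+\varepsilon)M$ measurements suffice with high probability.**

## I. INTRODUCTION

A detector in a diffraction experiment registers the intensity of a wave but not its phase. The resulting *phase retrieval* problem asks for a signal $x\in\mathbb C^M$, up to a unimodular factor, given
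$$b_j=|\langle x,\varphi_j\rangle|^2+\nu_j,\qquad j=1,\dots,N,$$
where $\Phi=(\varphi_j)_{j=1}^N$ is a frame and $\nu$ is noise.

A generic frame with $4M-4$ vectors determines every signal [9], and $4M-O(\log M)$ vectors are necessary [17]. Known algorithms with error bounds for all signals use more. PhaseLift is stable with $CM$ independent Gaussian vectors, for a sufficiently large constant $C$ [6]. Bodmann and Hammen [4] reconstruct in polynomial time from $6M-3$ masked Fourier intensities, with error bounds that deteriorate rapidly in $M$. Lower rates are known under weaker notions of success. Examples are message passing for random signals [8], [21], and sparse-graph codes that recover most entries of a given sparse signal [22].

For time-frequency structured frames, Salanevich and Pfander [27, Theorem III.4], building on [1], [3], reconstruct every signal from $O(M\log M)$ noiseless measurements taken with $O(\log M)$ masks. They later proved a dimension-dependent noise bound for a fixed signal [23], and Salanevich recast the construction as a multi-window Gabor frame [26]. For independent random masks, Huang and Li [18] improved on [7], [13] by showing that PhaseLift recovers a fixed signal from $O(\log M)$ complete diffraction patterns. Stability in that setting is studied in [5]. These results also use order $M\log M$ intensities.

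We keep the number of masks at $O(\log M)$ and bring the number of measurements to the injectivity threshold. For fixed $\varepsilon>0$ and large $M$, Theorem III.4 provides $N\le(4+\varepsilon)M$ vectors from a multi-window Gabor frame, with upper frame bound $C_\varepsilon N$. For every signal $x$, noise $\nu$ and accuracy $\delta$, an algorithm using $O_\varepsilon(M\log^2M\log(M/\delta))$ operations returns $\hat x$ with
$$\|\hat x\hat x^*-xx^*\|_*\le C_\varepsilon\frac{\|\nu\|_1}{N}+\delta\|x\|^2. \tag{1}$$
It succeeds with probability at least $1-1/M$ over its own random choices. To our knowledge, polynomial-time recovery of all signals with dimension-free stability at this rate was not known for any frame, structured or not.

The result is asymptotic: the constants are large and we do not estimate them. Our windows are combinations of several independent random windows, whereas those of [27] derive from a single one.

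Section II introduces a block form of polarization and the reconstruction algorithm. Section III constructs the frame, proves the main theorem and discusses its optimality.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $|w|$ for the entrywise modulus. A *standard Gaussian* array has independent $\mathcal{CN}(0,1)$ entries. In $\mathbb C^k$ it has norm at most $t$ with probability at most $t^{2k}$. The set of $M\times d$ matrices with orthonormal columns is $\mathrm{St}_d$. Arithmetic operations, comparisons, square roots and Gaussian draws have unit cost.

## II. PHASE RETRIEVAL WITH BLOCK POLARIZATION

The polarization identity of [1] determines a pair of frame coefficients up to a common phase, and so confines the pair to a known line. We ask for less and pay less. About $2B$ intensities will confine a block of $B$ coefficients to a known subspace of dimension at most $\sqrt B$. Together, these linear constraints place $x$ near a subspace of bounded dimension, which can be searched.

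This plan is borrowed from coding theory. It combines concatenation [12] with linear-algebraic list decoding [14] and subspace designs [15]. It is also related to the kernel method of [4].

### A. A single block

Fix an integer $L\ge4$ and put
$$B=L^2,\qquad R=2L^2+2L+1.$$
A block $w\in\mathbb C^B$ will be observed through $|Uw|^2$, where $U\in\mathbb C^{R\times B}$. Let $\psi_1(Y)$ be the Frobenius distance from $Y\in\mathbb C^{B\times B}$ to the matrices of rank at most $L$. For $Y=(y_1,y_2)\in\mathbb C^{B\times2}$, let
$$\psi_2(Y)=\min_{0\le\beta\le1}\big\||Uy_1|-\beta|Uy_2|\big\|.$$
Set $m_1=2(B-L)^2$ and $m_2=2B-5$.

**Lemma II.1.** *Almost every $U$ is injective and has the following properties.*

(i) *No $L+1$ linearly independent vectors $w_0,\dots,w_L$ satisfy $|Uw_0|=\dots=|Uw_L|$.*

(ii) *There is $C_0$ such that $\mathbb P(\psi_i(\Gamma)\le t)\le C_0t^{m_i}$ for $i=1,2$ and all $t>0$, where $\Gamma$ is standard Gaussian of the appropriate size.*

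*Proof.* Injectivity holds because $R\ge B$.

(i) We count dimensions, as in [2]. Fix independent $w_0,\dots,w_L$. The map sending a row $u$ to $(uw_0,\dots,uw_L)$ is onto $\mathbb C^{L+1}$. Equality of the moduli therefore has real codimension $L$ in each row of $U$. The semialgebraic set of offending tuples $(w_0,\dots,w_L,U)$ thus has dimension at most
$$2B(L+1)+2BR-LR=2BR-L.$$
Its projection to the $U$ coordinate has measure zero.

(ii) Suppose $\|\Gamma-Y\|\le t$ with $\operatorname{rank}Y\le L$. Among the columns of $Y$, choose a basis of its column space of maximal volume, and pad it to $L$ columns. By Cramer's rule, the other columns are combinations of these with coefficients of modulus at most $1$. Hence each of the other $B-L$ columns of $\Gamma$ is within $(L+1)t$ of the span of the corresponding $L$ columns of $\Gamma$. This has probability at most $\binom BL((L+1)t)^{m_1}$.

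For $\psi_2$ we use the following bound, valid for $\xi\sim\mathcal{CN}(0,1)$, $a\in\mathbb C$ and $r\ge0$:
$$\mathbb P\big(\big||a+\sigma\xi|-r\big|\le t\big)\le7t/\sigma .$$
To see it, note that the part of the annulus with $|\operatorname{Re}z|\ge|\operatorname{Im}z|$ meets each horizontal line in length at most $4\sqrt2t$. The real part of $a+\sigma\xi$ has density at most $1/(\sigma\sqrt\pi)$. The other part of the annulus is symmetric.

Now let $U$ be standard Gaussian and independent of $\Gamma=(y_1,y_2)$, and put $\sigma=\operatorname{dist}(y_1,\mathbb Cy_2)$. Given $\Gamma$ and $Uy_2$, the entries of $Uy_1$ are independent Gaussians of variance $\sigma^2$. Suppose $\|U\|_{\rm op}\le\kappa$ and $\psi_2(\Gamma)\le t\le1$. Then $\||Uy_1|-\beta|Uy_2|\|\le2t$ for some $\beta$ in a grid of at most $2+\kappa\|y_2\|/t$ points. Since $R\ge2B-3$,
$$\mathbb P\big(\psi_2(\Gamma)\le t,\ \|U\|_{\rm op}\le\kappa\big)\le\mathbb E\Big[\Big(2+\frac{\kappa\|y_2\|}t\Big)\Big(\frac{14t}\sigma\Big)^{2B-3}\Big]\le C_\kappa t^{2B-4}.$$
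Here we used that, given $y_2$, the variable $\sigma^2$ is a sum of $B-1$ standard exponentials, so $\mathbb E\sigma^{-(2B-3)}<\infty$.

It follows that $\psi_2(\Gamma)^{-m_2}\mathbf 1_{\|U\|_{\rm op}\le\kappa}$ is integrable for every $\kappa$. By Fubini's theorem, $\mathbb E_\Gamma\psi_2(\Gamma)^{-m_2}<\infty$ for almost every $U$. Markov's inequality finishes the proof. ∎

Fix one such $U$ for each $L$, and fix $\kappa\ge1$ with $\kappa^{-1}\|w\|\le\|Uw\|\le\kappa\|w\|$. Both $\psi_1$ and $\psi_2$ are $2\kappa$-Lipschitz. From now on all constants may depend on $L$. The next lemma takes the place of the polarization identity.

**Lemma II.2.** *For each $\tau\in(0,1)$ there is a constant $C_\tau$ with the following property. From any $b\in\mathbb R^R$ one can compute, in $O_\tau(1)$ operations, a subspace $E(b)\subset\mathbb C^B$ of dimension at most $L$ such that*
$$\operatorname{dist}(w,E(b))^2\le\tau^2\|w\|^2+C_\tau\big\||Uw|^2-b\big\|_1\qquad\text{for all }w\in\mathbb C^B.$$

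*Proof.* For $b=0$ take $E(b)=\{0\}$. Otherwise rescale so that $\|b\|_1=1$.

Let $t=\tau/(4\kappa)$, and let $\mathcal B$ be the closed ball of radius $2\kappa$. There is $\gamma\in(0,1/2]$ for which no $w_0,\dots,w_L\in\mathcal B$ satisfy
$$\operatorname{dist}(w_i,\operatorname{span}\{w_j:j<i\})\ge t,\qquad\big\||Uw_i|^2-|Uw_0|^2\big\|_1\le4\gamma\qquad(0\le i\le L).$$
Indeed, such tuples have Gram determinant at least $t^{2(L+1)}$, so a limit as $\gamma\to0$ would contradict Lemma II.1(i).

Fix a finite set $\mathcal N\subset\mathcal B$ such that every $w\in\mathcal B$ has a point $w'\in\mathcal N$ with $\|w-w'\|\le t$ and $\||Uw|^2-|Uw'|^2\|_1\le\gamma$. Start from $E=\{0\}$ and go through the points $w'\in\mathcal N$ with $\||Uw'|^2-b\|_1\le2\gamma$. Adjoin $w'$ to $E$ whenever its distance from $E$ is at least $t$. By the choice of $\gamma$, this happens at most $L$ times.

Let $e=\||Uw|^2-b\|_1$. If $e\le\gamma$, then $1/(2\kappa)\le\|w\|\le2\kappa$, and so $\operatorname{dist}(w,E)\le2t\le\tau\|w\|$. If $e>\gamma$, then $\|w\|^2\le\kappa^2(1+e)\le\kappa^2(1+1/\gamma)e$. ∎

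### B. Algorithm

Consider matrices $A_j\in\mathbb C^{B\times M}$, indexed by $j\in J\subset\{1,\dots,n\}$, and the measurement map
$$\mathcal A(z)=(|UA_jz|^2)_{j\in J}.$$
Reconstruction of $x$ rests on three conditions, with constants $0<c\le1\le\rho$.

(A) $\ \frac1n\sum_{j\in J}\|A_jy\|^2\le\rho\kappa^{-2}\|y\|^2$ for all $y\in\mathbb C^M$.

(B) $\ \frac1n\sum_{j\in J}\psi_1(A_jX)^2\ge cB$ for all $X\in\mathrm{St}_B$.

(C) $\ \frac1n\|\mathcal A(z)-\mathcal A(x)\|_1\ge c\|zz^*-xx^*\|_*$ for all $z\in\mathbb C^M$.

Condition (B) is a Euclidean analogue of the subspace design property. It replaces the expansion of the graph in [27].

Given data $b=(b_j)_{j\in J}$ with $b_j\in\mathbb R^R$, put
$$f(z)=\frac1n\|\mathcal A(z)-b\|_1,\qquad\nabla(z)=\frac2n\sum_{j\in J}A_j^*U^*\big(\operatorname{sgn}(|UA_jz|^2-b_j)\odot UA_jz\big),$$
where $\odot$ is the entrywise product. Let $\mu=c^2/(64\rho^2)$ and $r_k=\frac c{4\rho}(1-\mu)^{k/2}$. The small constant $\tau$ and the large constant $C_1$ below are chosen in the proof.

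ALGORITHM 1 (RECONSTRUCTION):

1) Input: data $b$ and accuracy $\delta\in(0,1/2)$.
2) Compute the orthogonal projections $Q_j$ onto $E(b_j)^\perp$. Define $H=\frac1n\sum_jA_j^*Q_jA_j$, without forming this matrix.
3) Draw a standard Gaussian $\Omega\in\mathbb C^{M\times B}$. Let $W$ be the column span of $(I-H/\rho)^{k_1}\Omega$, where $k_1=\lceil C_1\log M\rceil$.
4) Put $s=(2f(0)/c)^{1/2}$. Let $z_0$ minimize $f$ over a $\tau s$-net, of size $O_\tau(1)$, of the ball of radius $s$ in $W$.
5) For $0\le k<k_2=\lceil C_1\log(1/\delta)\rceil$, set $z_{k+1}=z_k-(\mu r_k/c)\nabla(z_k)$.
6) Output: $\hat x$, whichever of $z_{k_2}$ and $0$ has the smaller value of $f$.

Step 3 is randomized subspace iteration [16]. Step 5 is the subgradient method of [10] for the loss studied in [11]. We include the short analysis of both.

**Proposition II.3.** *There are $\tau$, $C_1$ and $C$, depending only on $L,c,\rho$, such that the following holds for large $M$. Assume (A) and (B), and assume (C) at $x$. For every $\nu$, Algorithm 1 applied to $b=\mathcal A(x)+\nu$ gives, with probability at least $1-1/M$ over $\Omega$,*
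$$\|\hat x\hat x^*-xx^*\|_*\le C\|\nu\|_1/n+\delta\|x\|^2 .$$
*It applies the map $y\mapsto(A_jy)_j$ and its adjoint $O(\log(M/\delta))$ times and uses $O((M+n)\log(M/\delta))$ further operations.*

*Proof.* The operation count is read off from the algorithm. Let $\eta=f(x)=\|\nu\|_1/n$. By (C), (A) and the Cauchy–Schwarz inequality,
$$c\|zz^*-xx^*\|_*-\eta\le f(z)\le\eta+\rho\|z-x\|\|z+x\|. \tag{2}$$
So it suffices to show that $f(\hat x)\le C\eta+c\delta\|x\|^2$.

Let $\eta_0\le c/2$ be a positive constant, chosen below. If $\eta\ge\eta_0\|x\|^2$, then $f(0)\le(1+\rho/\eta_0)\eta$ and we are done. By homogeneity we may therefore assume $\|x\|=1$ and $\eta<\eta_0$.

Write $d(z)=\min_{|\omega|=1}\|z-\omega x\|$. When the phase of $x$ is aligned with $z$, we have $\|zz^*-xx^*\|_*=\|z-x\|\|z+x\|\ge d(z)$.

*The subspace.* By (A), $0\preceq H\preceq\rho I$. By Lemma II.2,
$$x^*Hx\le\tau^2\rho+C_\tau\eta_0.$$
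For $X\in\mathrm{St}_B$, the matrix $(I-Q_j)A_jX$ has rank at most $L$. Hence (B) gives $\operatorname{tr}X^*HX\ge cB$, and so $H$ has fewer than $B$ eigenvalues in $[0,c)$.

Let $\Pi$ be the spectral projection of $H$ for $[0,c)$, and let $x'$ be the spectral component of $x$ for $[0,c/2]$. Then
$$\|x-x'\|^2\le2(\tau^2\rho+C_\tau\eta_0)/c.$$

In an orthonormal basis of the range of $\Pi$, the matrix $\Pi\Omega$ is standard Gaussian, with fewer than $B$ rows and $B$ columns. Each row is within $\sqrt B/M$ of the span of the others with probability at most $B/M^2$. Also $\mathbb E\|\Omega\|^2=BM$. So with probability at least $1-1/M$, we have $\|\Omega\|\le M^2$, and $\Pi\Omega$ has a right inverse of norm at most $M$.

Put $S=(I-H/\rho)^{k_1}$. On this event there is $v$ with $S\Pi\Omega v=x'$ and $\|v\|\le M(1-\frac c{2\rho})^{-k_1}$. Therefore
$$\|S\Omega v-x'\|=\|S(I-\Pi)\Omega v\|\le M^3\Big(1-\frac c\rho\Big)^{k_1}\Big(1-\frac c{2\rho}\Big)^{-k_1}\le\tau$$
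when $C_1$ is large. Thus $\operatorname{dist}(x,W)\le\|x-x'\|+\tau$.

*The initial point.* By (2), $c/2\le f(0)\le2\rho$, so $1\le s\le2\sqrt{\rho/c}$. The net in Step 4 therefore contains a point within
$$e=\sqrt{2(\tau^2\rho+C_\tau\eta_0)/c}+\tau+2\tau\sqrt{\rho/c}$$
of $x$. By (2) again, $c\,d(z_0)\le2\eta_0+\rho e(2+e)$. Choose first $\tau$ and then $\eta_0$ so small that $d(z_0)\le r_0$ and $16\eta_0/c\le r_0$.

*The iteration.* We show by induction that $d(z_k)\le D_k:=\max(r_k,16\eta/c)$. Align $x$ with $z=z_k$ and put $d=\|z-x\|\le D_k\le r_0$. In $f(x)$, bound each absolute value from below using the sign of the corresponding residual at $z$. Expanding the squares around $z$ gives
$$f(x)\ge f(z)+\operatorname{Re}\langle\nabla(z),x-z\rangle-\rho d^2 .$$
Together with (2), this yields $\operatorname{Re}\langle\nabla(z),z-x\rangle\ge\frac34cd-2\eta$. Moreover $\|\nabla(z)\|\le2\rho\|z\|\le4\rho$. Hence
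$$d(z_{k+1})^2\le d^2-\tfrac32\mu r_kd+\frac{4\mu r_k\eta}c+\tfrac14\mu r_k^2\le d^2-\tfrac32\mu r_kd+\tfrac12\mu r_kD_k .$$
The right side is convex in $d$. Evaluating it at $0$ and at $D_k$ bounds it by $D_k^2-\mu r_kD_k$. If $D_k=r_k$, this equals $r_{k+1}^2$. Otherwise it is at most $(16\eta/c)^2$. This completes the induction.

Finally, (2) gives $f(z_{k_2})\le\eta+3\rho(r_{k_2}+16\eta/c)$, and $3\rho r_{k_2}\le c\delta$ for large $C_1$. ∎

## III. BLOCK POLARIZATION FOR TIME-FREQUENCY STRUCTURED MEASUREMENTS

For $k,\ell\in\mathbb Z_M$, the *time-frequency shift* of a window $g\in\mathbb C^M$ is
$$\pi(k,\ell)g(v)=e^{2\pi\mathrm i\ell v/M}g(v-k).$$
Thus $\langle x,\pi(k,\ell)g\rangle$ is the $\ell$th Fourier coefficient of $x$ under the mask $\overline{g(\cdot-k)}$.

Fix an integer $1\le K\le\log M$ and the set of time shifts $F=\{0,\dots,K-1\}$. Take independent standard Gaussian windows $g_{r,i}\in\mathbb C^M$, for $r\le G$ and $i\le B$. For $\lambda=(r,k,\ell)$ in $V=\{1,\dots,G\}\times F\times\mathbb Z_M$, put
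$$A_\lambda y=\big(\langle y,\pi(k,\ell)g_{r,i}\rangle\big)_{i\le B}.$$
The windows used for measuring are $h_{r,a}=\sum_i\overline{U_{ai}}\,g_{r,i}$, for $a\le R$. Indeed,
$$|UA_\lambda x|^2=\big(|\langle x,\pi(k,\ell)h_{r,a}\rangle|^2\big)_{a\le R}. \tag{3}$$

### A. The windows

Write $\operatorname{avg}$ for the average over $\lambda\in V$, and $g(u)\in\mathbb C^{GB}$ for the vector of all values $g_{r,i}(u)$. For a matrix $Z$ with rows $Z(v)$, $v\in\mathbb Z_M$, Parseval's identity gives
$$\operatorname{avg}\|A_\lambda Z\|^2=\frac1{GK}\sum_{u\in\mathbb Z_M}\|g(u)\|^2\sum_{k\in F}\|Z(u+k)\|^2. \tag{4}$$

For a fixed $X\in\mathrm{St}_d$, each $A_\lambda X$ is standard Gaussian. We need a comparable statement when $X$ is chosen after the windows. The proof charges this choice by the information it reveals, an idea familiar from [25].

It also uses Talagrand's transportation inequality [28]. If a law has relative entropy $D$ with respect to the standard Gaussian law, then the two can be coupled with mean squared distance at most $2D$. The coupling is given by the triangular (Knothe) map.

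**Lemma III.1.** *Let $d\le B$ and $\eta>0$, and let $\chi:\mathbb C^{B\times d}\to[0,1]$ be Lipschitz. There is $G_0$ such that, for large $M$ and $G\ge G_0\log M/K$, with probability at least $4/5$,*
$$\operatorname{avg}\|A_\lambda y\|^2\le2B\|y\|^2\quad\text{for all }y\in\mathbb C^M, \tag{5}$$
$$\operatorname{avg}\chi(A_\lambda X)\le10\,\mathbb E\chi(\Gamma)+\eta\quad\text{for all }X\in\mathrm{St}_d. \tag{6}$$
*Here $\Gamma$ is standard Gaussian. Both $G_0$ and the threshold for $M$ depend only on $B$, $\eta$ and $\operatorname{Lip}\chi$.*

*Proof.* For each $v$, the sum $\sum_{k\in F}\|g(v-k)\|^2$ consists of $GKB$ independent standard exponentials. It exceeds $2GKB$ with probability at most $(2/e)^{GKB}$. By a union bound and (4), inequality (5) holds with probability at least $9/10$ when $G_0$ is large.

*Discretization.* Split $\mathbb Z_M$ into $P=\lfloor M/K\rfloor$ consecutive intervals $I_p$, $p\in\mathbb Z_P$, with lengths in $[K,2K)$. Then $I_p+F\subset I_p\cup I_{p+1}$. Write $Z_p$ for the restriction of $Z$ to the rows in $I_p$.

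Fix $s\in(0,1/2)$ and put $s'=s/(2\sqrt B)$. Below, $C_s$ denotes constants depending only on $s$ and $B$. Take an $s'/(2\sqrt B)$-net of minimal size of the unit sphere of $\mathbb C^{|I_p|\times d}$. Let $\mathcal C_p$ consist of its multiples by $j/M$, for integers $0\le j\le M\sqrt B$. Since $K\le\log M$, we have $|\mathcal C_p|\le M^{C_s}$.

Let $\mathcal Z$ be the finite set of matrices $Z$ with all $Z_p\in\mathcal C_p$ and all singular values in $[1-s,1]$. For $X\in\mathrm{St}_d$, rounding the blocks of $(1-s')X$ causes a total error of at most $s'/2+M^{-1/2}\le s'$. Thus every $X\in\mathrm{St}_d$ is within $s$ of $\mathcal Z$.

*The cost of choosing $Z$.* Let $Z=Z(g)$ maximize $\operatorname{avg}\chi(A_\lambda Z)$ over $\mathcal Z$. Put $w_p=\|Z_p\|^2+\|Z_{p+1}\|^2$, so that $\sum_pw_p\le2B$. List the intervals as $p_1,\dots,p_P$ in order of nonincreasing weight. All ties are broken by a fixed rule.

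We reveal $\xi_1,y_1,\xi_2,y_2,\dots$ in this order, where
$$\xi_i=(p_i,Z_{p_i},Z_{p_i+1}),\qquad y_i=(g(u))_{u\in I_{p_i}}.$$
Let $\mathcal F_i$ be the $\sigma$-field generated up to and including $y_i$, and let $\mathcal G_i=\sigma(\mathcal F_{i-1},\xi_i)$. Let $q_i$ be the conditional probability, given $\mathcal F_{i-1}$, of the value taken by $\xi_i$. Let $\phi_i$ be the conditional density of $y_i$ given $\mathcal G_i$, relative to the standard Gaussian law and evaluated at $y_i$.

Fix possible values of $\xi_1,\dots,\xi_j$. They name $j$ distinct intervals. On the event that these values occur, $(y_1,\dots,y_j)$ has a density relative to the Gaussian law. This density is the conditional probability of the event given the values of $g$ on the named intervals, so it is at most $1$. In particular the $\phi_i$ exist, and the chain rule gives
$$\prod_{i\le j}q_i\phi_i\le1\qquad\text{for every }j.$$
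The weights $w_{p_i}$ are nonincreasing, so summation by parts yields
$$\sum_iw_{p_i}\log\phi_i\le\sum_iw_{p_i}\log\frac1{q_i}\le2B\max_i\log\frac1{q_i}.$$

Each $\xi_i$ has at most $M^{C_s}$ possible values, so $\mathbb P(q_i\le t)\le M^{C_s}t$. The right side therefore has expectation at most $C_s\log M$. The weight $w_{p_i}$ is $\mathcal G_i$-measurable, and the negative part of $\log\phi_i$ is integrable. Writing $D_i=\mathbb E[\log\phi_i\mid\mathcal G_i]$ for the conditional relative entropy, we obtain
$$\mathbb E\sum_iw_{p_i}D_i\le C_s\log M .$$

*Coupling.* Apply Talagrand's inequality conditionally on $\mathcal G_i$. It gives an $\mathcal F_i$-measurable vector $y_i'$ that is standard Gaussian given $\mathcal G_i$ and satisfies $\mathbb E[\|y_i-y_i'\|^2\mid\mathcal G_i]\le2D_i$. Assemble the $y_i'$ into windows $g'$, with corresponding matrices $A'_\lambda$. Identity (4), applied to $g-g'$, gives
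$$\mathbb E\operatorname{avg}\|(A_\lambda-A_\lambda')Z\|^2\le\frac1{GK}\,\mathbb E\sum_iw_{p_i}\|y_i-y_i'\|^2\le\frac{C_s}{G_0}. \tag{7}$$

Fix $\lambda=(r,k,\ell)$ and write $A_\lambda'Z=\sum_{i\le P}\Delta_i$, where $\Delta_i$ collects the terms containing $y_i'$. These terms involve only rows of $Z$ recorded in $\xi_i$. So, given $\mathcal G_i$, the rows of $\Delta_i$ are independent centered circular Gaussians with covariance
$$\Sigma_i=\sum_{u\in I_{p_i}}Z(u+k)^*Z(u+k).$$
These covariances add up to $Z^*Z\preceq I$. Append $\Sigma_{P+1}=I-Z^*Z$ and $\Delta_{P+1}=\Gamma'\Sigma_{P+1}^{1/2}$, where $\Gamma'$ is standard Gaussian and independent of $g$.

For each fixed $Y\in\mathbb C^{B\times d}$, the products
$$\prod_{i\le j}\exp\Big(\mathrm i\operatorname{Re}\operatorname{tr}(\Delta_iY^*)+\tfrac14\operatorname{tr}(Y\Sigma_iY^*)\Big)$$
form a bounded martingale with mean $1$. Since $\sum_{i\le P+1}\Sigma_i=I$, the matrix $A_\lambda'Z+\Delta_{P+1}$ has characteristic function $e^{-\|Y\|^2/4}$. It is therefore exactly standard Gaussian.

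We have $\mathbb E\|\Delta_{P+1}\|^2\le2B^2s$. Together with (7), this gives
$$\mathbb E\max_{Z\in\mathcal Z}\operatorname{avg}\chi(A_\lambda Z)\le\mathbb E\chi(\Gamma)+\operatorname{Lip}\chi\cdot\big(B\sqrt{2s}+\sqrt{C_s/G_0}\big).$$
With probability at least $9/10$, the maximum is at most ten times this bound. By (5), passing from $\mathcal Z$ to $\mathrm{St}_d$ adds at most $\operatorname{Lip}\chi\cdot\sqrt{2B}\,s$. Choosing $s$ small and then $G_0$ large proves (6). ∎

### B. The frame and the main theorem

Let $\alpha\in\{2,4\}$ and put
$$n=\Big\lceil\frac{\alpha M}{2(L-2)^2}\Big\rceil,\qquad\theta=\frac1{6L}.$$
Then $M/B\le n\le M$. With the windows fixed, draw $\lambda_1,\dots,\lambda_n$ independently and uniformly from $V$, and set $A_j=A_{\lambda_j}$.

We first discard a few blocks to obtain (A), following the use of factorization in [19]. The tool is the little Grothendieck theorem [24, Section 5]. It says that if a complex matrix $T$ satisfies $\|Ty\|_1\le a\|y\|$ for all $y$, then some probability vector $(\omega_i)$ satisfies
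$$\sum_i|(Ty)_i|^2/\omega_i\le2a^2\|y\|^2\qquad\text{for all }y,$$
with the convention $0/0=0$.

**Lemma III.2.** *There is $\rho_0\ge1$, depending only on $L$, with the following property. If (5) holds, then with probability at least $1/2$ there is a set $J$ with $|J|\ge(1-\theta)n$ and*
$$\sum_{j\in J}\|A_jy\|^2\le\rho_0n\|y\|^2\qquad\text{for all }y.$$

*Proof.* Fix $i\le B$ and let $a_j^*$ be the $i$th row of $A_j$. By (5), $\mathbb E|\langle y,a_j\rangle|^2\le2B\|y\|^2$ and $\mathbb E\|a_j\|^2\le2BM$. Symmetrization and contraction [20, Lemma 6.3 and Theorem 4.12], with random signs $\epsilon_j$, give
$$\mathbb E\sup_{\|y\|\le1}\sum_j|\operatorname{Re}\langle y,a_j\rangle|\le n\sqrt{2B}+4\,\mathbb E\Big\|\sum_j\epsilon_ja_j\Big\|\le n\sqrt{2B}+4\sqrt{2BMn}\le8Bn .$$
The same holds for imaginary parts.

Let $T$ be the matrix obtained by stacking the $A_j$. Summing over $i$ and using Markov's inequality, we find that $\|Ty\|_1\le32B^2n\|y\|$ for all $y$ with probability at least $1/2$. Take $(\omega_i)$ as above, and discard every block containing a row with $\omega_i>1/(\theta n)$. At most $\theta n$ blocks are lost. The rest satisfy the claim with $\rho_0=2(32B^2)^2/\theta$. ∎

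Condition the sample on the event of Lemma III.2, and choose such a set $J$ by a fixed rule. Our frame is the sequence
$$\Phi=\big(\pi(k_j,\ell_j)h_{r_j,a}\big)_{j\in J,\ a\le R},\qquad\lambda_j=(r_j,k_j,\ell_j). \tag{8}$$
By (3), its measurement map is $\mathcal A$. Condition (A) holds with $\rho=\kappa^2\rho_0$.

**Lemma III.3.** *There are $c\in(0,1]$ and $G_0$, depending only on $L$, such that the following holds for large $M$ and $G=\lceil G_0\log M/K\rceil$. With probability at least $3/5$, the windows satisfy (5) and have the two properties below, where probabilities refer to the sample.*

(i) *If $\alpha=4$, then with probability at least $1-e^{-M}$, condition (B) holds and (C) holds at every $x$.*

(ii) *If $\alpha=2$, then for each fixed $x$, conditions (B) and (C) hold with probability at least $1-e^{-M}$.*

*Proof.* Let $t\in(0,1)$, to be chosen below. For $i=1,2$, apply Lemma III.1 with $\chi=\min\{1,(3t-\psi_i)_+/t\}$ and $\eta=t^{m_i}$. By Lemma II.1(ii), with probability at least $3/5$ the windows satisfy (5) and
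$$\mathbb P_\lambda\big(\psi_i(A_\lambda X)\le2t\big)\le C_2t^{m_i}. \tag{9}$$
Here $\lambda$ is uniform in $V$, and $X$ ranges over $\mathrm{St}_B$ for $i=1$ and over $\mathrm{St}_2$ for $i=2$. The constant $G_0$ depends on $t$, but $C_2\ge1$ and $\rho_0$ do not. Fix such windows.

Let $\mathcal X_1=\mathrm{St}_B$. If $\alpha=4$, let $\mathcal X_2=\mathrm{St}_2$. If $\alpha=2$, fix a unit vector $x_0$ with $x\in\mathbb Cx_0$, and let $\mathcal X_2$ consist of the orthonormal pairs whose span contains $x_0$. These are the matrices $(x_0,y)O$, where $y\perp x_0$ is a unit vector and $O$ is a $2\times2$ unitary matrix.

Put $d_1=2BM$ and $d_2=\alpha M$. In all cases, volume comparison gives an $s$-net in $\mathcal X_i$ with at most $(C/s)^{d_i+8}$ points. We take $s=t\sqrt{\theta/\rho_0}/(2\kappa)$.

The definition of $n$ gives $m_in\ge(1+2/L)d_i$, because
$$\frac{(L-1)^2}{(L-2)^2}\ge1+\frac2L\qquad\text{and}\qquad\frac{2L^2-5}{2(L-2)^2}\ge1+\frac2L .$$
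Hence $(1-3\theta)m_in\ge(1+1/L)d_i$.

Consider the sample before conditioning. By (9), the probability that some net point $X'$ has $\psi_i(A_jX')>2t$ for fewer than $3\theta n$ indices $j\le n$ is at most
$$(C/s)^{d_i+8}(2C_2)^n\,t^{(1-3\theta)m_in}\le C_3^M\,t^{M/L}.$$
This holds for $M\ge8L$, with $C_3$ independent of $t$ and $M$. Choose $t$ so that the bound is at most $e^{-2M}$. Conditioning at most doubles probabilities, so the total failure probability for $i=1,2$ is at most $4e^{-2M}\le e^{-M}$.

Outside this failure event, take $X\in\mathcal X_i$ and a net point $X'$ within $s$ of it. By Lemma III.2, the number of $j\in J$ with $2\kappa\|A_j(X-X')\|>t$ is at most $4\kappa^2\rho_0ns^2/t^2=\theta n$. At most $\theta n$ further indices lie outside $J$. Consequently,
$$\psi_i(A_jX)\ge t\quad\text{for at least }\theta n\text{ indices }j\in J. \tag{10}$$
For $i=1$ this gives (B) with $c=\theta t^2/B$.

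For (C), diagonalize $zz^*-xx^*$ on a plane containing $z$ and $x$, chosen to contain $x_0$ if $\alpha=2$. The product of its two eigenvalues there is nonpositive. So
$$zz^*-xx^*=\pm\sigma(e_1e_1^*-\beta^2e_2e_2^*),$$
where $X=(e_1,e_2)\in\mathcal X_2$, $\beta\in[0,1]$ and $\sigma\ge\frac12\|zz^*-xx^*\|_*$. Since $|a^2-b^2|\ge(a-b)^2$ for $a,b\ge0$, statement (10) yields
$$\|\mathcal A(z)-\mathcal A(x)\|_1=\sigma\sum_{j\in J}\big\||UA_je_1|^2-\beta^2|UA_je_2|^2\big\|_1\ge\sigma\sum_{j\in J}\psi_2(A_jX)^2\ge\sigma\theta nt^2 .$$
This implies (C) with the same $c$. ∎

We can now state the main result. The frame is designed once, and its design is not counted in the reconstruction time.

**Theorem III.4.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for all $M\ge C_\varepsilon$, all integers $1\le K\le\log M$ and $\alpha\in\{2,4\}$. There are at most $C_\varepsilon\log M/K$ windows for which the random frame (8), with time shifts in $\{0,\dots,K-1\}$, has*
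$$N\le(\alpha+\varepsilon)M$$
*vectors, upper frame bound at most $C_\varepsilon N$, and the following properties.*

(i) *Let $\alpha=4$. With probability at least $1-e^{-M}$, the frame determines every signal up to a global phase and admits the following guarantee. For every $x\in\mathbb C^M$, $\nu\in\mathbb R^N$ and $\delta\in(0,1/2)$, Algorithm 1 returns $\hat x$ satisfying (1), with probability at least $1-1/M$ over $\Omega$.*

(ii) *Let $\alpha=2$ and fix $x\in\mathbb C^M$. With probability at least $1-e^{-M}$, the same recovery guarantee holds for this $x$ and all $\nu$ and $\delta$.*

*In both cases the algorithm uses at most $C_\varepsilon M\log^2M\log(M/\delta)$ operations.*

*Proof.* We have $N\le Rn$, and $R/(2(L-2)^2)\to1$ as $L\to\infty$. Choose $L$, depending on $\varepsilon$, so that $Rn\le(\alpha+\varepsilon)M$ for large $M$. Fix windows as in Lemma III.3. There are $GR\le C_\varepsilon\log M/K$ windows $h_{r,a}$.

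Since $n\le N\le Rn$, condition (A) gives the upper frame bound. Lemma III.3 and Proposition II.3 give the recovery guarantees, and injectivity in (i) follows from (C).

The map $y\mapsto(A_jy)_j$ and its adjoint can each be applied with $GBK=O_\varepsilon(\log M)$ fast Fourier transforms of length $M$. Proposition II.3 then gives the operation count. ∎

Taking $K=12$ gives twelve time shifts, as in [27], and $O(\log M)$ windows. Taking $K=\lfloor\log M\rfloor$ gives a bounded number of windows. For $x\ne0$, estimate (1) implies
$$\min_{|\omega|=1}\|\hat x-\omega x\|\le C_\varepsilon\frac{\|\nu\|_1}{N\|x\|}+\delta\|x\| .$$
Without noise, the iterates converge geometrically to $x$ up to phase.

### C. Optimality

The constant $4$ in (i) cannot be lowered for any frame or any algorithm, by the bound $N\ge4M-O(\log M)$ of [17]. The constant $2$ in (ii) matches the $2M-1$ real parameters of a signal modulo phase.

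The order $\log M$ of the number of masks is also necessary for dimension-free stability. To see this we test on coordinate vectors, as in [13, Lemma 19]. Suppose a frame is made of modulations of $S$ masks, has upper frame bound $CN$, and satisfies
$$\|\mathcal A(z)-\mathcal A(x)\|_1\ge cN\|zz^*-xx^*\|_*\qquad\text{for all }x,z.$$
The intensities of a coordinate vector $e_v$ do not depend on the frequency. The $M$ vectors $\mathcal A(e_v)/N$ therefore lie in a real subspace of dimension at most $S$. They have $\ell_1$ norm at most $C$ and mutual distances at least $2c$. Comparing volumes gives $M\le(1+C/c)^S$, that is,
$$S\ge\frac{\log M}{\log(1+C/c)} .$$

## IV. REFERENCES

[1] B. Alexeev, A. S. Bandeira, M. Fickus, and D. G. Mixon. Phase retrieval with polarization. *SIAM J. Imaging Sci.*, 7, 2014.

[2] R. Balan, P. Casazza, and D. Edidin. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.*, 20, 2006.

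[3] A. S. Bandeira, Y. Chen, and D. G. Mixon. Phase retrieval from power spectra of masked signals. *Inf. Inference*, 3, 2014.

[4] B. G. Bodmann and N. Hammen. Algorithms and error bounds for noisy phase retrieval with low-redundancy frames. arXiv:1412.6678.

[5] J.-F. Cai, Z. Jin, T. Wu, and R. Xia. Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns. arXiv:2609.30825.

[6] E. J. Candès and X. Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. *Found. Comput. Math.*, 14, 2014.

[7] E. J. Candès, X. Li, and M. Soltanolkotabi. Phase retrieval from coded diffraction patterns. *Appl. Comput. Harmon. Anal.*, 39, 2015.

[8] P. Pascual Cobo, K. Hsieh, and R. Venkataramanan. Bayes-optimal estimation in generalized linear models via spatial coupling. arXiv:2309.08404.

[9] A. Conca, D. Edidin, M. Hering, and C. Vinzant. An algebraic characterization of injectivity in phase retrieval. *Appl. Comput. Harmon. Anal.*, 38, 2015.

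[10] D. Davis, D. Drusvyatskiy, K. J. MacPhee, and C. Paquette. Subgradient methods for sharp weakly convex functions. *J. Optim. Theory Appl.*, 179, 2018.

[11] J. C. Duchi and F. Ruan. Solving (most) of a set of quadratic equalities: composite optimization for robust phase retrieval. *Inf. Inference*, 8, 2019.

[12] G. D. Forney. *Concatenated Codes*. MIT Press, 1966.

[13] D. Gross, F. Krahmer, and R. Kueng. Improved recovery guarantees for phase retrieval from coded diffraction patterns. arXiv:1402.6286.

[14] V. Guruswami and C. Wang. Linear-algebraic list decoding for variants of Reed–Solomon codes. *IEEE Trans. Inform. Theory*, 59, 2013.

[15] V. Guruswami and C. Xing. List decoding Reed–Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound. *Proc. STOC*, 2013.

[16] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Rev.*, 53, 2011.

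[17] T. Heinosaari, L. Mazzarella, and M. M. Wolf. Quantum tomography under prior information. *Comm. Math. Phys.*, 318, 2013.

[18] G. Huang and S. Li. PhaseLift for coded diffraction patterns: optimal sampling rate. arXiv:2608.02450.

[19] C. M. Le, E. Levina, and R. Vershynin. Concentration and regularization of random graphs. *Random Structures Algorithms*, 51, 2017.

[20] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[21] A. Maillard, B. Loureiro, F. Krzakala, and L. Zdeborová. Phase retrieval in high dimensions: statistical and computational phase transitions. arXiv:2006.05228.

[22] R. Pedarsani, K. Lee, and K. Ramchandran. Capacity-approaching PhaseCode for low-complexity compressive phase retrieval. arXiv:1412.5694.

[23] G. E. Pfander and P. Salanevich. Robust phase retrieval algorithm for time-frequency structured measurements. *SIAM J. Imaging Sci.*, 12, 2019.

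[24] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 49, 2012.

[25] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *Proc. AISTATS*, 2016.

[26] P. Salanevich. Injectivity of multi-window Gabor phase retrieval. arXiv:2307.00834.

[27] P. Salanevich and G. E. Pfander. Polarization based phase retrieval for time-frequency structured measurements. *Proc. SampTA*, 2015.

[28] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.
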